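# Priority-based coordination without fixed paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Gregoire proved that, for robots crossing an intersection along fixed paths, the priority graph encodes the homotopy class of the motion. He left open what remains of this result when the paths vary. We answer this question for *direct motions*: point or disc-shaped robots cross an obstacle-free disc between given boundary points, each moves forward along a simple path of its choice, and any two paths meet in at most one point or one arc. Homotopies are taken among all collision-free motions in the plane. The priority graph is then no longer a complete invariant. We prove that it becomes complete once each directed triangle is given one bit, the side on which one robot passes the crossing of the other two. In particular, two direct motions are homotopic as soon as their restrictions to every three robots are. For point robots on generic paths, the same data decide whether the priorities lead to a deadlock. If paths may cross twice, the restrictions to proper subsets of robots no longer determine the homotopy class.

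**Keywords:** multi-robot systems, priority graph, homotopy class, braid, pseudoline arrangement, deadlock

## 1 Introduction

### 1.1 Motivation

A coordination plan need not specify trajectories. It may only say who goes first at each conflict. The main theorem of Gregoire's thesis [14] justifies such plans as follows. Suppose that robots move forward along fixed paths, and that the collision region of each pair is open, bounded and convex in the plane of their curvilinear coordinates. Then two motions can be deformed into each other along these paths if and only if they induce the same priority graph.

Real robots choose their line through an intersection. The fixed paths assumption is the first limitation listed in [14], where it is suggested to absorb lateral errors by enlarging the collision regions. This gives safe plans, but it does not classify motions. When three paths are nearly concurrent, the enlarged regions forbid cyclic priorities, whereas small robots may be able to follow them in two inequivalent ways. We ask what must be added to the priorities when the paths are free.

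### 1.2 Priorities or braids?

**Fixed paths.** The topology of coordination spaces is well understood, also for non-convex pairwise obstacles, through non-positive curvature [11, 13] and combinatorial models of directed path spaces [26]. In all this work, each robot is confined to a given path or graph.

**Free paths.** In the plane, homotopy classes of motions are braids [2]. They have been used for optimal coordination [17], path planning [18] and road intersections [23]. A braid records the whole interaction, and cannot in general be split into local requirements. Pairwise winding numbers are a convenient local substitute, but they are not a complete invariant [5]. The same holds for crossing matrices [15].

**Braids whose strands cross at most once.** If all crossings are positive, such a braid is determined by its permutation [9]. If the strands can be stacked in layers, one obtains the Mikado braids [8], which correspond to acyclic priorities. We know of no classification for arbitrary crossing signs, that is, for arbitrary priorities.

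### 1.3 Contributions

We work with the direct motions described in the abstract, up to homotopy in the whole plane. The *signed priority graph* is the priority graph with one bit on each directed triangle.

1. The signed priority graph is a complete homotopy invariant of direct motions, for point or disc-shaped robots (Theorem 3.1). Longer priority cycles need no further information.
2. For point robots, a feasible signed priority graph can be executed without deadlock on *every* generic path system that has the prescribed signs (Theorem 5.1).
3. For point robots, we characterize the positions of entries and exits for which the unsigned graph is still complete (Corollary 5.1). For suitable positions and $n$ divisible by $3$, one priority graph covers at least $2^{n^2/18}$ classes (Example 5.1).
4. If paths may cross twice, the classes of all proper subsets of robots do not determine the class of the motion (Example 6.1).

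Theorem 3.1 contains the point-robot case of the theorem of [14] (Remark 3.1). For robots of positive size the two results are complementary, since [14] keeps the deformation on the paths. When paths vary, one cannot even keep their number of crossings minimal during the deformation (Example 6.2).

The last fact rules out a proof by successive triangle flips. We instead express the Milnor invariants of a motion as an integer combination of those of motions built from fewer robots at a time. Milnor invariants [24, 25, 16], their expansion over trees [3, 19], and the unit of the face algebra of a hyperplane arrangement [22, 1] are known tools. The new step is Lemma 4.2, which lets an identity for straight lines be applied to curved paths.

## 2 Signed priorities: definition and properties

**Sketch of the section.** We introduce direct motions and their signed priority graph, then translate homotopy into the language of diagrams.

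### 2.1 Direct motions

Let $\Omega$ be a closed disc in the plane. Robot $i\in\{1,\dots,n\}$ has an entry $a_i$ and an exit $b_i$. These are $2n$ distinct points of $\partial\Omega$.

**Definition 2.1 (Motion, homotopy).** A *motion* is a family of continuous maps $\varphi_i:[0,1]\to\mathbb R^2$ with $\varphi_i(0)=a_i$, $\varphi_i(1)=b_i$, and $\varphi_i(t)\ne\varphi_j(t)$ for all $t$ and $i\neq j$. Two motions are *homotopic* if a continuous family of motions joins them.

**Property 2.1 (Disc-shaped robots).** *If two motions are collision-free for discs of radii $r_i$ and are homotopic, then they are homotopic through motions that are collision-free for these discs.*

*Proof.* Dilate each configuration $z$ of the homotopy about the origin by the factor $\max\bigl(1,\max_{i\ne j}(r_i+r_j)/|z_i-z_j|\bigr)$. The factor is continuous. It equals $1$ on the two given motions and at $t=0,1$. ∎

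From now on, robots are points.

**Definition 2.2 (Path system, direct motion).** A *path system* is a family of simple arcs $\gamma_i$ from $a_i$ to $b_i$, lying in the interior of $\Omega$ apart from their ends, such that each $\gamma_i\cap\gamma_j$ is empty, a point or an arc. A motion is *direct* if, for some path system, each robot $i$ travels along $\gamma_i$ without moving backwards.

Thus paths may cross, touch, or merge and split, and robots may stop. A pair $\{i,j\}$ is a *crossing pair* if $a_i,b_i$ separate $a_j,b_j$ on $\partial\Omega$. The paths of a crossing pair must meet. A path system is *generic* if it is polygonal, the paths of each crossing pair meet in one point, other pairs are disjoint, and no three paths are concurrent.

### 2.2 The signed priority graph

Consider a direct motion and a crossing pair $\{i,j\}$. At each point of $\gamma_i\cap\gamma_j$, one robot leaves before the other arrives. By continuity, the set of points where a given robot is first is open in $\gamma_i\cap\gamma_j$. By connectedness, the same robot is first at all common points. We write $i\succ j$ if it is $i$.

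A *priority triangle* is a cycle $i\succ j\succ k\succ i$. Its three paths have no common point, since the passages at such a point would be ordered in time. Hence $\gamma_j\cap\gamma_k$ lies entirely on one side of $\gamma_i$.

**Definition 2.3 (Signed priority graph).** The *priority graph* $G$ of a direct motion is the orientation $\succ$ of the crossing pairs. The *sign* of a priority triangle $\{i,j,k\}$, where $i$ is the least index, is the side of $\gamma_i$ (left or right) that contains $\gamma_j\cap\gamma_k$. The *signed priority graph* is $G$ together with the signs of all its triangles. It is *feasible* if it comes from a direct motion.

On a generic system, signs are defined in the same way for any orientation $G$ of the crossing pairs, whether or not a motion exists.

**Property 2.2 (Signs as orders).** *On a generic system, the sign of a triangle determines, and is determined by, the order in which any one of its paths meets the other two.*

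*Proof.* The path $\gamma_j$ changes sides of $\gamma_i$ exactly once, in a direction fixed by the endpoints. So the side containing $\gamma_j\cap\gamma_k$ is equivalent to the order along $\gamma_j$, and likewise to the order along $\gamma_k$. Exchanging the roles of the paths links these to the order along $\gamma_i$. ∎

### 2.3 Diagrams

Call a motion *polygonal* if the robots move at piecewise constant positive speeds along simple polygonal arcs, interior to $\Omega$ apart from their ends, that meet in finitely many transversal double points. Its *diagram* is the drawing of these arcs, with the earlier robot on top at each crossing. A generic system $\gamma$ and an orientation $G$ define a diagram $(\gamma,G)$ in the same way. Two diagrams are *equivalent* if they are related by isotopies fixing $\partial\Omega$ and Reidemeister moves. Equivalence is preserved when robots are deleted.

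We use Artin's theorem [2] in the following form. For two braids with the same endpoints, three conditions are equivalent: they are isotopic as braids; they are ambient isotopic relative to the boundary of the cylinder; they induce the same automorphism of the free group.

The next two lemmas are routine and are proved in Appendix A.

**Lemma 2.1 (Generic form).** *Every direct motion is homotopic to a polygonal motion along a generic path system, with the same signed priority graph.*

**Lemma 2.2 (Motions and diagrams).** *Two polygonal motions are homotopic if and only if their diagrams are equivalent.*

## 3 Signed priorities: a homotopy invariant

**Theorem 3.1 (Invariance of the signed priority graph).** *Two direct motions are homotopic if and only if they have the same signed priority graph. The homotopy classes that contain a direct motion are in bijection with the feasible signed priority graphs.*

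By Property 2.1, the first statement also holds for disc-shaped robots. The substance of the theorem is the following statement on diagrams, proved in Section 4.

**Theorem 3.2 (Triangles determine the diagram).** *Let $\gamma,\gamma'$ be generic path systems with the same endpoints, and let $G$ be any orientation of the crossing pairs. If every directed triangle of $G$ has the same sign on $\gamma$ and on $\gamma'$, then $(\gamma,G)$ and $(\gamma',G)$ are equivalent.*

*Proof of invariance in Theorem 3.1.* By Lemmas 2.1 and 2.2, two homotopic direct motions give equivalent diagrams $(\gamma,G)$ and $(\gamma',G')$. The sum of the signs of the crossings between two given strands is preserved by Reidemeister moves. Hence $G=G'$.

Now restrict to a priority triangle, and identify $\Omega$ with a rectangle that has one end of each of the three paths on each vertical side. The two possible signs give the braids $\sigma_1\sigma_2^{-1}\sigma_1$ and $\sigma_2\sigma_1^{-1}\sigma_2$, or their mirror images. Under the representation
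$$\sigma_1\mapsto\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\sigma_2\mapsto\begin{pmatrix}1&0\\-1&1\end{pmatrix},$$
these two braids have upper right entries $3$ and $-1$. By Artin's theorem their diagrams are not equivalent. So the signs agree. ∎

*Proof of uniqueness and of the bijective correspondence.* Take two direct motions with the same signed priority graph and put them in generic form. Their diagrams are equivalent by Theorem 3.2, so they are homotopic by Lemma 2.2. The signed priority graph is therefore well defined and injective on classes. It is onto the feasible graphs by definition. ∎

**Corollary 3.1 (Three robots suffice).** *Two direct motions are homotopic if and only if their restrictions to every set of at most three robots are homotopic.*

In the same way, two braids drawn with at most one crossing per pair of strands are equal if and only if their sub-braids on at most three strands are equal.

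**Remark 3.1 (Fixed paths).** On a fixed generic system the signs are determined by $G$, so the invariant reduces to the priority graph. The homotopy can then be kept on the paths, as in [14]. Perturb both motions so that the robots never stop, and interpolate linearly the time at which each robot reaches each point of its path. The strict inequality at each crossing is preserved.

## 4 Proof that triangles determine the diagram

**Sketch of the section.** We reduce to wiring diagrams and compute their braids by propagating labels. Truncated labels satisfy an interpolation formula, which gives an induction on the number of wires. Replacing wires by bundles then recovers the full braid.

### 4.1 Reduction to wiring diagrams

It is enough to prove Theorem 3.2 when every pair is a crossing pair. Suppose that this is not the case. Number the endpoints by $\mathbb Z/2n$ around the circle, and let $d(p)\in\{1,\dots,2n-1\}$ be the number of steps from $p$ to the other end of its path. If $d$ were constant, it would equal $n$ and all pairs would be crossing. So $d(p+1)<d(p)$ for some $p$. The path ending at $p+1$ then has both ends strictly between $p$ and $p+d(p)$. Hence $p$ and $p+1$ belong to a non-crossing pair $\{i,j\}$.

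Extend both diagrams by a collar in which $i$ and $j$ cross once, with $i$ on top. Exactly one more pair is now crossing. Old triangles keep their signs. A new triangle contains $i$ and $j$, and the new crossing is at the same extremity of path $i$ in both diagrams. By Property 2.2, it has the same sign in both. If the extended diagrams are equivalent, so are the original ones: add the opposite crossing in a second collar and cancel the two. Iterating proves the reduction.

So let $G$ be a tournament. Forget the directions of travel, and identify $\Omega$ with a rectangle that has $n$ consecutive endpoints on its left side and the others on its right side. Each system is a simple pseudoline arrangement, and is therefore isotopic to a wiring diagram [12]. We renumber the wires from top to bottom on the left and use the following notation.

An *arrangement* on a finite set $J$ of integers is a family $y$ of piecewise linear functions $y_i:\mathbb R\to\mathbb R$, $i\in J$, such that for $i<j$ the difference $y_j-y_i$ is negative to the left of some point $x_{ij}$ and positive to its right. For $i<j<k$, let $s_{ijk}(y)$ be the sign of $(y_j-y_i)(x_{ik})$. Then
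$$s_{ijk}=+\iff x_{ij}<x_{ik}<x_{jk},\qquad s_{ijk}=-\iff x_{jk}<x_{ik}<x_{ij},\tag{1}$$
and $s_{ijk}=0$ if and only if the three wires are concurrent. The arrangement is *simple* if the sign vector $s(y)$ has no zero entry. Together with $G$, it then defines a braid.

By Property 2.2, it remains to prove the following statement.

> (∗) Two simple arrangements $y,y'$ that have the same sign on every cyclic triple of $G$ define the same braid.

### 4.2 Labels

Give wire $i$ the initial label $g_i=f_i$, where the $f_i$ freely generate a group. Read the crossings from left to right. At the crossing of $i<j$, do
$$g_j\leftarrow g_ig_jg_i^{-1}\ \text{ if } i\succ j,\qquad g_i\leftarrow g_j^{-1}g_ig_j\ \text{ if } j\succ i.\tag{2}$$
This is Artin's action. So the final words $W_i(y)$ are invariants of the braid, and they determine it.

Let $\Lambda_J$ be the ring of integer polynomials in non-commuting variables $X_i$, $i\in J$, modulo all monomials with a repeated letter. Substitute $f_i=1+X_i$. Then $g_i=1+u_i$, where $u_i$ lies in the ideal $(X_i)$, whose square is zero. Rule (2) becomes:
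$$\text{at the crossing of } i<j,\text{ add } u_iu_j-u_ju_i \text{ to the label } u \text{ of the under-passing wire.}\tag{3}$$

Let $U(y)$ be the tuple of final labels $u_i$. Its coefficients are the link-homotopy invariants of [24, 16]. Operations at crossings with no common wire commute. Hence $U(y)$ depends only on the order of the crossings along each wire, that is, on $s(y)$. We also write $U(s(y))$.

Let $T$ be a spanning tree of the complete graph on $J$. We say that a triple *belongs to* $T$ if two of its three pairs are edges of $T$.

**Lemma 4.1 (Tree expansion).** *For fixed $G$, one can write $U=\sum_TU_T$, where $T$ ranges over the spanning trees and $U_T(y)$ depends only on the signs of the triples that belong to $T$.*

*Proof.* Multiply the term added in (3) by a central indeterminate $\theta_{ij}$. We claim that each $u_i$ is always a combination of terms $\bigl(\prod_{e\in M}\theta_e\bigr)w$, where the word $w$ contains $X_i$ and $M$ is the edge set of a tree on the indices occurring in $w$. This holds initially. A product of a term of $u_i$ and a term of $u_j$ vanishes unless their index sets are disjoint. In that case the edge $ij$ joins their two trees into one. This proves the claim.

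The coefficient of $\prod_{e\in M}\theta_e$ is unchanged if all other indeterminates are set to zero, that is, if all other crossings are ignored. So it depends only on the order of the crossings of $M$ along each wire. By (1), this order is given by the signs of the triples containing two edges of $M$. Assign each $M$ to one spanning tree containing it, and set all $\theta_e=1$. ∎

### 4.3 An interpolation formula

A *straight* arrangement has the form $q_i(x)=ix+c_i$, and we identify it with $c\in\mathbb R^J$. For a triple $\rho=\{i<j<k\}$, write $j=\alpha i+(1-\alpha)k$ with $0<\alpha<1$. The function
$$\ell_\rho=q_j-\alpha q_i-(1-\alpha)q_k$$
does not depend on $x$. It is a linear form in $c$, and its sign is $s_\rho(q)$.

Most arrangements cannot be straightened. However, a tree and one more triple always can.

**Lemma 4.2 (Straightening).** *Let $y$ be a simple arrangement, $T$ a spanning tree and $\tau$ a triple. There is a simple straight arrangement with the same signs as $y$ on $\tau$ and on all triples that belong to $T$.*

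*Proof.* Form a graph $T^*$ whose nodes are the edges of $T$, viewed as crossings of $y$. Join two nodes by a *link* if they are consecutive nodes on a common wire. The graph $T^*$ is connected. It has $|J|-1$ nodes and $\sum_i(\deg_Ti-1)=|J|-2$ links. So it is a tree. Each link lies on a wire and has a left end and a right end in $y$.

In a straight arrangement, define the *width* $w_\lambda$ of a link $\lambda$ as the abscissa of its right end minus that of its left end. Since $T$ is a tree, the abscissae of its crossings can be prescribed freely. Since $T^*$ is a tree, so can the widths. If all widths are positive, the triples that belong to $T$ have the same signs as in $y$.

Let $\tau=\{i<j<k\}$ and $\delta=s_\tau(y)$. For each $r\in\tau$, choose a node $e_r$ on wire $r$. Let $o$ be the median of these three nodes in $T^*$. The three paths from the $e_r$ to $o$, which we call *legs*, have no link in common.

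In any arrangement, let $h_r(e)$ be the ordinate of the crossing $e$ minus that of wire $r$ at the same abscissa. Thus $h_r(e_r)=0$. Suppose that the leg from $e_r$ traverses a link $\lambda$ of wire $m$, in direction $d=+1$ (left end to right end) or $d=-1$. Two facts hold along this link.

- In a straight arrangement, $h_r$ increases by $d(m-r)w_\lambda$.
- In $y$, the inequality $h_r\le0$ is preserved if $d(m-r)\le0$, and the inequality $h_r\ge0$ is preserved if $d(m-r)\ge0$. This is clear for $m=r$. For $m\neq r$ it follows from the fact that $y_m-y_r$ changes sign only once, towards the sign of $m-r$.

In a straight arrangement, we have
$$\delta\ell_\tau=\alpha\,\delta h_i(o)+(1-\alpha)\,\delta h_k(o)-\delta h_j(o).$$
By the first fact this is a linear form in the widths, and each width occurs in at most one of the three terms.

Assume that no width has a positive coefficient. The second fact, applied along each leg, then shows that in $y$
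$$\delta h_i(o)\le0,\qquad\delta h_k(o)\le0,\qquad\delta h_j(o)\ge0.$$
So $\delta y_j\le\delta y_i$ and $\delta y_j\le\delta y_k$ at the abscissa $x_o$ of $o$. If $\delta=+$, this gives $x_{jk}\le x_o\le x_{ij}$. If $\delta=-$, it gives $x_{ij}\le x_o\le x_{jk}$. Both contradict (1).

Hence some width has a positive coefficient. Take it large, and take the others equal to $1$. Then $\delta\ell_\tau>0$, and a small perturbation makes the arrangement simple. ∎

Now fix a triple $\tau$ and $\delta\in\{+1,-1\}$. Let $E=\{c:\ell_\tau(c)=\delta\}$, and let $\mathcal F$ be the finite set of sign vectors of points of $E$. For $F\in\mathcal F$, let $E_F$ be the set of points of $E$ with sign vector $F$. Choose a compact convex polytope $B\subset E$ that meets every $E_F$, and put
$$m_F=\chi(B\cap E_F).$$
Here $\chi$ is the additive Euler characteristic of bounded polyhedral sets, which agrees with the usual one on compact polyhedra. For sign vectors $F$ and $S$, let $F\circ S$ be obtained from $F$ by replacing each zero entry by the corresponding entry of $S$.

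The next lemma is a form of the known formula for the unit of the face algebra [22, 1]. We include a proof.

**Lemma 4.3 (Inclusion–exclusion).** *If $S\in\mathcal F$ has no zero entry, then $\sum_{F\in\mathcal F}m_F\,[F\circ S]=[S]$ in the free abelian group on sign vectors.*

*Proof.* Choose $q\in B\cap E_S$. Moving a point of $E_F$ slightly towards $q$ gives the sign vector $F\circ S$. So $F\circ S$ lies in $\mathcal F$ and has no zero entry.

Fix $C\in\mathcal F$ with no zero entry, and let $P=B\cap\overline{E_C}$. Let $Z$ be the set of points of $P$ that lie on some hyperplane $\ell_\rho=0$ with $C_\rho\ne S_\rho$. The union of the sets $B\cap E_F$ with $F\circ S=C$ is $P\setminus Z$. The coefficient of $[C]$ is therefore $1-\chi(Z)$.

If $C=S$, then $Z$ is empty. Otherwise, let $H$ be one of the hyperplanes defining $Z$. It separates $q$ from $P$ and does not contain $q$. A point $p\in P$ lies in $Z$ exactly when it is the first point of $P$ on the ray from $q$ through $p$. So the central projection from $q$ to $H$ maps $Z$ homeomorphically onto the image of $P$, which is non-empty, compact and convex. Thus $\chi(Z)=1$. ∎

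**Lemma 4.4 (Insertion).** *Let $F\in\mathcal F$.*

*(a) For every simple arrangement $y$, the vector $F\circ s(y)$ is the sign vector of a simple arrangement.*

*(b) If $y,y'$ are simple and $U(y|_K)=U(y'|_K)$ for all $K\subsetneq J$, then $U(F\circ s(y))=U(F\circ s(y'))$.*

*Proof.* Take a straight arrangement with sign vector $F$. Around each point where a set $K$ of at least three lines meet, draw a small box that these lines cross from left to right and that no other line meets. Replace its content by a reduced copy of $y|_K$. A triple with $F_\rho\ne0$ keeps its sign. A triple with $F_\rho=0$ lies in one set $K$ and receives the sign $s_\rho(y)$. This proves (a).

Since $F_\tau\ne0$, each $K$ is a proper subset of $J$. We may process the crossings of each box consecutively. The box then acts by substituting its incoming labels $u_k$ for the variables $X_k$ in $U(y|_K)$. This substitution is well defined on $\Lambda_K$, because $u_k\in(X_k)$. So each box acts in the same way for $y$ and for $y'$, which proves (b). ∎

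**Lemma 4.5 (Interpolation formula).** *Every simple arrangement $y$ with $s_\tau(y)=\delta$ satisfies*
$$U(y)=\sum_{F\in\mathcal F}m_F\,U(F\circ s(y)).\tag{4}$$

*Proof.* Fix a spanning tree $T$. Let $S$ be the sign vector of the straight arrangement given by Lemma 4.2. Multiplying $c$ by a positive number shows that $S\in\mathcal F$. On the triples that belong to $T$, the vector $S$ agrees with $s(y)$, so $F\circ S$ agrees with $F\circ s(y)$. By Lemmas 4.1 and 4.3,
$$\sum_Fm_F\,U_T(F\circ s(y))=\sum_Fm_F\,U_T(F\circ S)=U_T(S)=U_T(y).$$
The vector $S$ depends on $T$, but the coefficients $m_F$ do not. Summing over $T$ gives (4). ∎

### 4.4 End of the proof

**Lemma 4.6 (Equality of labels).** *For every tournament $G$, two simple arrangements $y,y'$ with the same signs on all cyclic triples satisfy $U(y)=U(y')$.*

*Proof.* We use induction on $|J|$. If $G$ has no cyclic triple, it is a total order. Both braids can then be realized with each wire at its own constant height. Linear interpolation between $y$ and $y'$ shows that they are equal, so $U(y)=U(y')$.

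Otherwise, choose a cyclic triple $\tau$, and let $\delta=s_\tau(y)=s_\tau(y')$. Formula (4) applies to $y$ and to $y'$ with the same coefficients. By induction, $U(y|_K)=U(y'|_K)$ for all $K\subsetneq J$. By Lemma 4.4, the two sums agree term by term. ∎

The last step is Milnor's device of parallel copies [25].

*Proof of (∗).* Suppose that $W_r(y)\ne W_r(y')$ for some $r$. The Magnus expansion $f_i\mapsto1+X_i$ embeds the free group in the ring of non-commutative power series [21]. Let $d\geq1$ be the lowest degree in which the two expansions differ. Let $X_{i_1}\cdots X_{i_d}$ be a monomial whose coefficient $\mu$ in their difference is non-zero.

In both arrangements, replace wire $i$ by a narrow bundle of parallel wires $(i,1),\dots,(i,d)$, listed from top to bottom. On the far right, let the wires of each bundle cross pairwise once, in the same way for $y$ and $y'$. Order the new wires lexicographically. Put $(i,a)\succ(j,b)$ if $i\succ j$, or if $i=j$ and $a<b$.

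A cyclic triple of the new tournament meets three different bundles, and it inherits the sign of a cyclic triple of $G$. By Lemma 4.6, the final labels of the two new arrangements agree. The operations (2) are invertible, so the labels also agree just before the added crossings.

Consider the products $P_i=g_{(i,1)}\cdots g_{(i,d)}$. When bundles $i<j$ cross and $i\succ j$, each label $g$ of bundle $j$ becomes $P_igP_i^{-1}$. If $j\succ i$, each label $g$ of bundle $i$ becomes $P_j^{-1}gP_j$. So the products obey rule (2). Consequently $W_r(y)$ and $W_r(y')$ take the same value, modulo monomials with a repeated letter, under the substitution
$$f_i\mapsto\prod_{a=1}^d\bigl(1+X_{(i,a)}\bigr).$$
The degree $d$ part of the difference of these values is obtained from that of the Magnus expansions by replacing $X_i$ with $\sum_aX_{(i,a)}$. In it, the monomial $X_{(i_1,1)}\cdots X_{(i_d,d)}$ has coefficient $\mu\neq0$. This monomial has no repeated letter, which is a contradiction.

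Hence $W_r(y)=W_r(y')$ for all $r$, and the braids are equal. This proves (∗) and Theorem 3.2. ∎

## 5 Feasible signed priority graphs

**Sketch of the section.** We show that deadlocks depend on the paths only through the signs. We then determine when the signs can be dropped.

### 5.1 Absence of deadlocks

The *event graph* of a diagram has a vertex $(i,p)$ for each passage of a robot $i$ at a crossing $p$. It has a *step* from each passage to the next one on the same path, and a *jump* from $(i,p)$ to $(j,p)$ when $i$ is on top of $j$ at $p$.

A diagram is that of a motion if and only if its event graph is acyclic. Indeed, passage times increase along edges, and conversely any linear extension of an acyclic event graph provides passage times. This is the point-robot form of the feasibility criterion of [14]. The cycles are the closed cascade paths of [4].

If all paths are graphs over the $x$-axis and are traversed from left to right, the event graph is acyclic. In that case steps increase the abscissa, jumps preserve it, and no two jumps are consecutive.

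**Theorem 5.1 (Absence of deadlocks).** *Consider a feasible signed priority graph, with underlying graph $G$. On every generic path system $\gamma$ that gives the triangles of $G$ the prescribed signs, there is a motion of point robots with priority graph $G$.*

By Theorem 3.1, all these motions are homotopic. We start with a lemma.

**Lemma 5.1 (Minimal deadlocks are isolated).** *Suppose that the event graph of $(\gamma,G)$ has a cycle, and that deleting any robot makes it acyclic. Then some strong component is a single cycle, with exactly $n\geq 3$ jumps.*

*Proof.* Every cycle visits all robots, and $n\ge3$ because two paths cross at most once. Take a cycle $C$ with the fewest jumps. It visits each robot in a single run of consecutive passages: otherwise we could go from the earlier of two runs directly to the later one and save jumps. Call a vertex outside $C$ *early* or *late* according to its position relative to the run on its path.

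If the strong component of $C$ has an edge outside $C$, there is a directed path that starts and ends on $C$ and uses no edge of $C$. Let $v$ be its first vertex after the start that is not late, and let $u$ be the preceding vertex. Then $u$ is late or on $C$, and $v$ is early or on $C$. A step from $u$ to $v$ would be an edge of $C$. So $u\to v$ is a jump, say from robot $i$ to robot $j$.

From $v$, follow $\gamma_j$ to the end of its run. Then follow $C$ to the start of the run of $i$, follow $\gamma_i$ to $u$, and jump to $v$. This closed walk visits only the robots that $C$ meets from $j$ to $i$. These must be all the robots, so $C$ itself jumps from $i$ to $j$. As $\gamma_i$ and $\gamma_j$ cross only once, $u\to v$ is an edge of $C$. This is a contradiction. ∎

*Proof of Theorem 5.1.* By Lemma 2.1, some generic diagram $(\gamma^0,G)$ with the prescribed signs has an acyclic event graph. By Theorem 3.2, it is equivalent to $(\gamma,G)$. Suppose that the event graph of $(\gamma,G)$ has a cycle. After deleting the same robots from both diagrams, we may assume that Lemma 5.1 applies to $(\gamma,G)$.

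Fix $\zeta\in\mathbb C\setminus\{0\}$. An *Alexander coloring* assigns complex numbers to the arcs of an oriented diagram so that, at each crossing of sign $\eta=\pm1$,
$$z_{\mathrm{out}}=\zeta^\eta z_{\mathrm{in}}+(1-\zeta^\eta)z_{\mathrm{over}}.$$
Reidemeister moves induce linear bijections between colorings that preserve the boundary values. So the existence of a non-zero coloring that vanishes at all entries is invariant under equivalence.

Take as unknowns the colors just after each passage, as in the random walk model of [20]. Colorings that vanish at the entries are the solutions of a square system $z=A(\zeta)z$. The matrix $A$ is supported on the edges of the event graph. Steps have weight $1$ or $\zeta^{\pm1}$, and jumps have weight $1-\zeta^{\pm1}$.

For $(\gamma^0,G)$ the matrix is nilpotent, so the only solution is zero. For $(\gamma,G)$, the determinant of $I-A$ is a product over the strong components. The cycle of Lemma 5.1 contributes a factor
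$$1\pm\zeta^a(1-\zeta)^n,\qquad a\in\mathbb Z.$$
Since $n\geq3$, this Laurent polynomial has at least three terms, and so it has a non-zero root. At this root $(\gamma,G)$ has a non-zero solution. This is a contradiction. ∎

### 5.2 When priorities suffice

Take three robots that form three crossing pairs. Among their six endpoints, either entries and exits alternate, or the three entries are consecutive. In the second case we call the triple *converging*.

**Corollary 5.1 (Completeness of the unsigned graph).** *If no directed triangle of $G$ is converging, all direct motions with priority graph $G$ are homotopic. The priority graph is a complete invariant of all direct motions of point robots if and only if there is no converging triple.*

*Proof.* Put the motions in generic form. When entries and exits alternate, the directions of travel orient the three sides of the triangle of paths cyclically. Changing the sign reverses the order along all three paths. So for one of the two signs, each robot of a priority triangle first meets the crossing where it yields, and the event graph has a cycle. The sign is therefore forced, and Theorem 3.1 applies.

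Conversely, take a converging triple. After a homeomorphism of $\Omega$, we may draw all paths as chords, with these three passing through the centre and the others avoiding it. Bend one of the three to either side of the centre. Let the other robots cross first, one at a time. The three remaining paths form a wiring diagram traversed from left to right, so they admit the same cyclic priorities in both cases. The two motions have the same priority graph and different signs. ∎

**Example 5.1 (Many classes with the same priorities).** Let $n=3m$. In a large disc, take the three families of lines
$$y=x+a,\qquad y=-x+b,\qquad y=c/2,$$
with integers $1\le a,b\le m$ and $2\le c\le m+1$, all traversed from left to right. Give the first family priority over the second, the second over the third, and the third over the first.

There are $m(m+1)/2$ triple points, one for each solution of $a+b=c$. The horizontal path can be bent above or below each of them independently. Every choice admits a motion, and different choices give different signs. So one priority graph covers at least $2^{m(m+1)/2}\ge2^{n^2/18}$ homotopy classes, all realized arbitrarily close to the given lines.

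## 6 Limits of the classification

In both examples the robots travel from left to right, so every diagram is that of a motion.

**Example 6.1 (Paths that cross twice).** *For every $n\ge4$, there are two non-homotopic motions, along paths that pairwise cross at most twice, that become homotopic when any one robot is deleted.*

Start with wires $1,\dots,n$ from top to bottom, and consider two maneuvers.

- In maneuver $A$, wire $1$ descends across all the others.
- In maneuver $C$, each wire $m=3,\dots,n-1$ in turn rises to the top of the block $\{2,\dots,n-1\}$. Then wire $n$ rises across the block. Then the block undoes its own crossings, in reverse order.

The diagrams $AC$ and $CA$ have the same endpoints, and each pair crosses at most twice. At all crossings, put $i+1\succ i$, and $i\succ j$ for $j\ge i+2$.

Realize wire $i$ at height $-i$, except near crossings of $i$ and $i+1$, where these two wires briefly exchange heights. Seen from the side, each such crossing is a full twist $t_i^{\pm1}$, where $t_i=\sigma_i^2$. The sign depends on which wire is rising. With a suitable sign convention, the maneuvers read
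$$A=t_1,\qquad C=t_2\cdots t_{n-2}\,t_{n-1}\,t_{n-2}^{-1}\cdots t_2^{-1}.$$

The $t_i$ generate a right-angled Artin group, whose only relations are $t_it_j=t_jt_i$ for $|i-j|\ge2$ [7]. In $ACA^{-1}C^{-1}$, consecutive letters have indices that differ by one. So no cancellation is possible, and $AC\ne CA$.

Deleting robot $m$ erases the letters $t_{m-1}$ and $t_m$. If $m\le2$, then $A$ becomes trivial. If $m\ge n-1$, then $C$ becomes trivial. Otherwise the part of $C$ on the robots above $m$ in index commutes with all letters on the robots below $m$. The latter letters cancel in $C$, and $C$ commutes with $A$. Artin's theorem and Lemma 2.2 transfer these facts to the motions.

**Example 6.2 (Extra intersections may be necessary).** *There are two homotopic direct motions of twelve robots, along generic systems, that cannot be joined through direct motions in which the paths of crossing pairs have one common point and all other pairs are disjoint.*

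We start from a six-wire pair of the kind found by Felsner and Weil [10]. The two arrangements have the crossing sequences
$$12,13,45,46,15,16,14,35,25,36,34,26,56,24,23;$$
$$34,24,23,25,26,56,36,46,16,14,13,15,35,45,12.$$
They have opposite values of $s_{345}$, and both satisfy
$$s_{135}=s_{256}=+,\qquad s_{146}=s_{234}=-.\tag{5}$$

Under (5), wires $3,4,5$ cannot meet at a point $p$. Indeed, wire $3$ would meet $13$, $p$, $23$ in this order, so $s_{134}=+$ and $s_{235}=-$. Wire $5$ would then meet $p$, $25$, $56$ in this order, so $s_{456}=+$. Wire $4$ would then meet $p$, $46$, $14$ in this order, which contradicts $s_{134}=+$.

Replace each wire $i$ by two disjoint parallel copies, $i^\uparrow$ above $i^\downarrow$. Form the four teams
$$\{1^\uparrow,3^\downarrow,5^\uparrow\},\quad\{2^\uparrow,5^\downarrow,6^\uparrow\},\quad\{1^\downarrow,4^\uparrow,6^\downarrow\},\quad\{2^\downarrow,3^\uparrow,4^\downarrow\}.$$
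Use cyclic priorities within each team, and let earlier teams have priority over later ones. The teams are the only priority triangles. By (5) and Theorem 3.1, the two motions are homotopic.

Suppose that a homotopy of the restricted kind exists. The teams keep their signs throughout, by Theorem 3.1. A sign $s_{ijk}=+$ is preserved when $j$ is replaced by a higher parallel copy, or $i$ or $k$ by a lower one. The opposite holds for $s_{ijk}=-$. The teams were chosen so that their signs imply (5) for every choice of copies, in particular for the six upper copies.

So $3^\uparrow,4^\uparrow,5^\uparrow$ are never concurrent. The unique common point of $3^\uparrow$ and $5^\uparrow$ moves continuously, and hence stays on one side of $4^\uparrow$. This contradicts the change of $s_{345}$.

## Conclusions and perspectives

For direct motions, the priority graph survives the removal of the fixed paths assumption at the cost of one bit per priority triangle. These data determine the homotopy class. For point robots they also form a plan that is independent of the paths: every generic choice with the right signs is free of deadlocks and leads to the same class.

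Three questions are not settled here.

- We do not characterize the sign assignments that some path system realizes.
- Our homotopies use the whole plane. Walls or narrow lanes may split the classes further.
- Theorem 5.1 concerns point robots. For robots of positive size, the cycle condition of [14] must still be checked on the chosen paths.

## Appendix A. Proofs of the lemmas of Section 2

*Proof of Lemma 2.1.* The paths and $\partial\Omega$ form a finite plane graph. By the Schoenflies theorem, an isotopy of $\Omega$ fixing the boundary makes all paths polygonal. It induces a homotopy of the motion and preserves priorities and signs.

Thicken the vertices of the union of the paths into small discs, and its edges into thin bands. In each band, draw the paths that use it as parallel segments, in some order. In each disc, join them by chords in general position. Choose the orders so that the total number of crossings is least.

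We use the standard exchange argument for transit maps [6]. Suppose that two paths cross in two different discs. Their original intersection is connected, so they share all bands between these discs. Exchange their positions in those bands. In the intermediate discs, the two chords are merely exchanged. In each end disc, the two diagonals of a quadrilateral are replaced by two opposite sides. This removes their crossing and does not increase the number of crossings with any third chord. The total decreases, which is a contradiction.

So each pair crosses at most once. By parity, it crosses exactly when it is a crossing pair, and the new system is generic.

For thin enough bands, the new paths can be traversed at piecewise constant positive speeds so that the new motion is uniformly as close as we wish to the old one. Linear interpolation between the two is then collision-free. Each new crossing lies close to the old intersection of the two paths, and its passage times are close to old passage times there. So priorities and signs are unchanged. ∎

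*Proof of Lemma 2.2.* The curves $\{(\varphi_i(t),t)\}$ of a polygonal motion form a tangle in the ball $\Omega\times[0,1]$. Seen from the past, its projection on $\Omega$ is the diagram of the motion. By Reidemeister's theorem, the diagrams of two motions are equivalent if and only if their tangles are ambient isotopic relative to the boundary of this ball.

Let $\Omega^+$ be a larger concentric disc. Both tangles meet the lateral face $\partial\Omega\times[0,1]$ only at their endpoints, on its two rims, and leave it at positive radial speed. They therefore avoid a thin neighborhood of the open lateral face that tapers towards the rims. Inflating this neighborhood gives a homeomorphism from $\Omega\times[0,1]$ to $\Omega^+\times[0,1]$ that fixes both tangles.

So the tangles are ambient isotopic in the first ball if and only if they are in the second. There they are braids. By Artin's theorem, they are ambient isotopic if and only if they are isotopic as braids, that is, if and only if the motions are homotopic. ∎
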